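# Cashless Clearing in Random Secondhand Markets: A Sharp Threshold and the Limiting Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Double Auction with Budget Constraints (DABC) model of Özer (2019), bidders can pay for used goods with the proceeds of their own sales. This study asks how much trade survives in a random market when nobody brings any cash. Consider $m\ge2$ bidders and $d(m-1)$ non-conflicting offers between uniformly random buyers and sellers, with independent prices uniform on $\{1,\dots,M\}$. As $M\to\infty$, uniformly in $m$, cashless trade becomes possible at $d=\log_2M\pm O(\log\log M)$. When $d/\log_2M$ tends to a constant above one, the limiting optimal utility is determined exactly for every bounded utility distribution. It jumps at the threshold from zero to half of the unconstrained optimum. A second result covers arbitrary order books with substitutable goods, integer prices at most $M$, bounded purchase limits and comparable utilities. If their owners are independent and uniform, and the unconstrained optimum has $d(m-1)$ transactions, removing all cash costs an expected fraction $O(\sqrt{\log(dM)/d}+1/m)$ of the utility. The results establish existence and do not provide an efficient algorithm.

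**Keywords:** Double Auction; Budget Constraint; Secondhand Market; Random Integer Program; Phase Transition.

## 1 Introduction

Participants in secondhand markets often sell one good in order to afford another. The DABC model (Özer, 2019) supports this by limiting only the difference between a bidder's expenses and her income. In principle, such a market can operate with no cash. Every bidder must then buy exactly as much as she sells, down to the smallest unit of currency.

Özer (2019) uses zero spending limits to prove that winner determination is inapproximable. He also suggests that most practical instances of this kind may admit no trade at all. This study examines that suggestion. *How thick must a random market be before it needs no cash, and how much welfare does it then achieve?*

Three answers are given. Here $M$ is the largest price in units of currency, and $d$ is the number of candidate transactions divided by $m-1$, where $m$ is the number of bidders.

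(i) For non-conflicting offers with uniformly random parties and prices, the suggestion is correct below $d\approx\log_2M$ and false above it. The threshold does not depend on the number of bidders (Theorem 2).

(ii) In the same markets, suppose that the utilities are independent copies of $U\in[0,1]$, that $M\to\infty$, and that $(\log_2M)/d\to\theta\in(0,1)$. Then the optimal utility per offer converges to
$$w(\theta)=\inf_{\lambda>0}\frac{\mathbb E\log_2(1+2^{\lambda U})-\theta}{\lambda}$$
(Theorem 3). With equal utilities, 89% of the offers can be executed at twice the threshold.

(iii) Random prices are not needed for thick markets to clear. For any order book whose owners are independent and identically distributed, an explicit bound on the lost utility holds, in which the price scale enters only logarithmically (Theorem 1).

Section 2 reviews related work, and Section 3 explains the main idea on an example. Section 4 defines the models and proves (iii). Section 5 proves (i) and (ii). Section 6 shows that local search misses these solutions, and Section 7 concludes.

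## 2 A Brief Review of Exact Balancing

With two bidders, cashless clearing is a variant of number partitioning. Borgs et al. (2001) proved that $N$ random integers in $\{1,\dots,M\}$ acquire a perfect partition at $N\approx\log_2M$. Borgs et al. (2004) added a cardinality constraint, and Pittel (2022) studied a fixed number of parts. These problems have a bounded number of equations, whereas a market has one equation per bidder.

Borst et al. (2023) use Fourier analysis to find exact 0–1 solutions of dense random systems. Their theorem requires the number of variables to exceed a polynomial in the number of equations. Colabrese et al. (2017) study sparse homogeneous systems with coefficients in $\{0,\pm1\}$ by methods of statistical physics. Altschuler et al. (2026) prove a sharp threshold for a different ensemble of random integer programs. In the systems studied here, each variable occurs in two equations, and the number of variables per equation may grow arbitrarily slowly relative to the number of equations.

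For worst-case barter markets with shared item values, Luque et al. (2024) round a linear program so that each agent's imbalance is bounded by the value of one item. The present study seeks zero imbalance.

Several tools are borrowed. Lemma 1 is a weighted relative of the diameter theorem of Kleitman (1966) and of Alon's bound for sets with no difference in $\{0,1\}^N$. Both are discussed by Huang et al. (2020), who approach the former by the rank method of Croot et al. (2017). The proof below uses the group ring form of that method due to Petrov (2016). Theorem 2(b) uses the fact, familiar from knapsack hashing (Impagliazzo and Naor, 1996), that most inputs of a compressing map have second preimages. Lemma 3 is a standard transportation inequality (Marton, 1986; Xu and Raginsky, 2017).

## 3 Cashless Trading in the DABC Model

Consider three bidders with zero spending limits and the following offers.

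| Good | Price | Seller | Buyer |
|---|---|---|---|
| Game | 30 | Bidder 1 | Bidder 2 |
| Book | 18 | Bidder 2 | Bidder 1 |
| Film | 12 | Bidder 2 | Bidder 3 |
| Record | 12 | Bidder 3 | Bidder 1 |

All four offers can be executed together, although no nonempty proper subset can. The bidders hold goods worth $(30,30,12)$ both before and after trading.

Thus a cashless trade is a second placement of the goods with the same vector of holdings. With $N$ offers there are $2^N$ placements, but only roughly $M^{m-1}$ vectors of holdings. In a random market the initial placement is a typical one, so it usually shares its vector with another placement once $N$ is somewhat larger than $(m-1)\log_2M$.

This argument says little about the utility of the trade. It also fails when one bid buys several goods, since reversing such a bid does not produce a bid. The next two sections address these difficulties.

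## 4 Formulation of the Market Models

There are $m\ge2$ bidders, and $n=m-1$. The symbol $\log$ denotes the binary logarithm, and $\chi_i\in\mathbb R^m$ is the unit vector of bidder $i$.

An *order book* consists of goods $g$ with ask prices $\alpha(g)\ge0$, and bids $b$ with request sets $R_b$ and upper purchase limits $u_b$. A *subbid* $s=(b,g)$, where $g\in R_b$, has a bid price $\beta_s\ge\alpha(g)$. For the pricing parameter $k\in[0,1]$, its price and utility are
$$P_s=k\beta_s+(1-k)\alpha(g),\qquad U_s=\beta_s-\alpha(g).$$

An *allocation* is a set $X$ of subbids that uses each good at most once and each bid $b$ at most $u_b$ times. Its utility is $U(X)=\sum_{s\in X}U_s$. Once each good and each bid has an owner $o(\cdot)$, the vector of net expenses is
$$\nu(X)=\sum_{s=(b,g)\in X}P_s\,(\chi_{o(b)}-\chi_{o(g)}).$$
The DABC model requires $\nu_i(X)$ to be at most the spending limit of bidder $i$. The coordinates of $\nu(X)$ sum to zero, so zero limits force $\nu(X)=0$. Such an allocation is called *cashless*.

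Two random models are considered.

**Random owners.** The order book is arbitrary. The owners of all goods and bids are drawn independently from one distribution on the bidders. Uniform owners arise, for example, from independent Poisson numbers of goods and bids per bidder once the totals are fixed. A subbid is *void* if its good and its bid have the same owner. Deleting void subbids does not change $\nu$.

**Simple random market.** There are $N=dn$ subbids, where $d\ge1$. They have distinct goods and distinct bids, so every set of subbids is an allocation. Their (buyer, seller) pairs are independent and uniform over ordered pairs of distinct bidders. Independently of these, the pairs $(P_s,U_s)$ are independent and identically distributed. The price is uniform on $\{1,\dots,M\}$, and the utility has a fixed distribution on $[0,1]$. A utility may depend on its own price. For every $k$, such a market is realized by the ask prices $P_s-kU_s$ and the bid prices $P_s+(1-k)U_s$.

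### 4.1 Theorems Related to Arbitrary Order Books

**Lemma 1.** *Let $r_1,\dots,r_p\ge2$ be powers of two and let $\Gamma=\prod_b\mathbb Z_{r_b}$. Let $W_b\ge0$, $\Lambda>0$ and $\sigma>0$, with $\sigma^2\ge\sum_b(r_b-1)^2W_b^2$. Call $J\subseteq\{1,\dots,p\}$ heavy if $\sum_{b\notin J}W_b<\Lambda$, and let $1_J\in\Gamma$ be its indicator vector. Suppose that $F\subseteq\Gamma$ and that $y+1_J\notin F$ for all $y\in F$ and all heavy $J$. Then*
$$|F|\le2|\Gamma|\exp\!\left(-\frac{\Lambda^2}{2\sigma^2}\right).$$

*Proof.* Call the other sets light. Subsets of light sets are light. If $\emptyset$ is heavy then $F$ is empty, so assume that $\emptyset$ is light.

In the group ring $\mathbb F_2[\Gamma]$, let $x_b$ be the standard generator of the $b$th factor and put $t_b=1+x_b$. Since $r_b$ is a power of two, $t_b^{r_b}=0$. The monomials $\prod_bt_b^{a_b}$ with $0\le a_b<r_b$ form a basis. Define
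$$f=\sum_{K\text{ light}}\ \prod_{b\in K}x_b\prod_{b\notin K}t_b .$$
Only group elements of the form $1_J$ occur in $f$. The coefficient of $1_J$ is the number of light subsets of $J$, modulo two. For light $J$ this number is $2^{|J|}$, which is odd only for $J=\emptyset$. Therefore the matrix of multiplication by $f$, in the basis $\Gamma$, restricts to the identity on $F\times F$. Its rank is at least $|F|$.

Give $\prod_bt_b^{a_b}$ the degree $\sum_bW_ba_b$, and put $\mu=\sum_bW_b(r_b-1)/2$. Every summand of $f$ is divisible by a monomial of degree at least $\Lambda$. Multiplication by $f$ therefore maps the monomials of degree above $\mu-\Lambda/2$ into the span of those of degree above $\mu+\Lambda/2$. Hence the rank is at most the number of monomials whose degree differs from $\mu$ by at least $\Lambda/2$. Hoeffding's inequality, applied to independent uniform exponents $a_b$, gives the stated bound. □

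**Theorem 1.** *Let $X$ be a fixed allocation of an order book with random owners. Suppose that in $X$ bid $b$ buys $z_b\le u$ goods, of total utility $W_b$. Put*
$$V=\sum_{s\in X}P_s,\qquad\sigma^2=\sum_{b:\,z_b\ge1}(2z_b-1)^2W_b^2 .$$
*Let $\tau>0$ and $0<\delta<1$. With probability at least $1-\delta$, some $X'\subseteq X$ satisfies $|\nu_i(X')|<\tau$ for all $i$, and*
$$U(X')\ge U(X)-\Lambda,\qquad\Lambda=\sigma\sqrt{2m\ln\!\Big(e+\frac{euV}{\tau m}\Big)+2\ln\frac2\delta}.$$
*If the prices are integers and $\tau=1$, then $X'$ is cashless.*

*Proof.* Assume $\sigma>0$, since otherwise $X'=\emptyset$ suffices. Consider only the bids used by $X$. Let bid $b$ buy $g_{b1},\dots,g_{bz_b}$ at prices $P_{b1},\dots,P_{bz_b}$. Let $r_b$ be the least power of two greater than $z_b$, so that $r_b\le2z_b$.

Draw independent labels $\ell_b(t)$, for all $b$ and all $t\in\mathbb Z_{r_b}$, from the distribution of owners. Independently draw a uniform $y\in\Gamma=\prod_b\mathbb Z_{r_b}$, and set
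$$o(b)=\ell_b(y_b),\qquad o(g_{bj})=\ell_b(y_b+j).$$
No good occurs twice in $X$, and no label position is used twice. These owners therefore have the required joint distribution. Fix the labels and define
$$\Phi(y)=\sum_b\sum_{j=1}^{z_b}P_{bj}\sum_{a=0}^{j-1}\chi_{\ell_b(y_b+a)} .$$
Let $X_J$ be the part of $X$ belonging to the bids in $J$. The innermost sums telescope, so under the owners determined by $y$,
$$\Phi(y)-\Phi(y+1_J)=\nu(X_J).\tag{1}$$

The coordinates of $\Phi(y)$ are nonnegative and sum to at most $uV$. Hence the vector $(\lfloor\Phi_i(y)/\tau\rfloor)_i$ divides $\Gamma$ into at most
$$\binom{\lfloor uV/\tau\rfloor+m}{m}\le\Big(e+\frac{euV}{\tau m}\Big)^m$$
classes. Call $y$ bad if the required $X'$ does not exist. By (1), the bad points in any one class satisfy the hypothesis of Lemma 1. Summing over the classes shows that at most a fraction $\delta$ of $\Gamma$ is bad. □

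**Corollary 1.** *Let $X$ be a maximum-utility allocation of an order book whose purchase limits are at most $u$. Suppose that $U(X)>0$ and that $X$ has $dn$ subbids, $d\ge2$, with integer prices at most $M$. Let $\kappa$ be the ratio of the root mean square of their utilities to the mean. With independent uniform owners, the best cashless allocation without void subbids has expected utility at least*
$$\left(1-\frac1m-O\!\Big(\kappa u^{3/2}\sqrt{\log(udM)/d}\Big)\right)U(X).$$

*Proof.* Apply Theorem 1 with $\tau=1$ and $\delta=1/d$. Here $V/m\le dM$ and $m\le2n$. The Cauchy–Schwarz inequality gives $\sigma^2\le4u^3\kappa^2U(X)^2/(dn)$. The void subbids of $X$ have expected utility $U(X)/m$. □

The benchmark $U(X)$ bounds what the market could achieve with unlimited cash. For $u=\kappa=1$, the next example shows that the square root term is tight up to a factor $O(\sqrt{\log d})$.

**Proposition 1.** *Let $L\ge1$ be an integer, let $d$ be a positive multiple of $2L$, and put $K=100d^2$. Take $N=dn$ non-conflicting subbids of utility one, with $N/L$ of them at each of the prices $1,K,\dots,K^{L-1}$. With independent uniform owners, the expected minimum number of non-void subbids omitted by a cashless allocation is at least $\frac17N\sqrt{L/d}$.*

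*Proof.* Fix a bidder who is a party to $D$ non-void subbids. Let $B_j$ be her number of possible purchases minus her number of possible sales at price $K^j$. If $D<K$, reduction modulo successive powers of $K$ shows that a cashless allocation balances her purchases and sales at each price separately. It then omits at least $\sum_j|B_j|$ of her subbids.

Each $B_j$ is a sum of independent symmetric $\{0,\pm1\}$ variables. Its variance $v$ is at least $d/(2L)\ge1$, and its fourth moment is at most $v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|B_j|\ge\sqrt v/2$. Moreover, $\sum_j|B_j|\le D$ and $\mathbb E[D;\,D\ge K]\le\mathbb ED^2/K\le0.05$.

The bidder thus loses at least $\sqrt{Ld/8}-0.05\ge0.3\sqrt{Ld}$ subbids in expectation. Summing over bidders counts each subbid twice, which gives the claim. □

## 5 Theorems Related to Simple Random Markets

Two observations are used throughout this section.

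First, a simple random market can be generated as follows. Give each subbid a uniform ordered pair $(i_s(0),i_s(1))$ of distinct bidders and an independent fair bit $y_s$. Its seller is $i_s(y_s)$, and its buyer is the other bidder. The pairs, prices and utilities form the *frame* $\omega$. Define the holdings
$$\Phi(y)=\sum_sP_s\,\chi_{i_s(y_s)} .$$
Sets are identified with their indicator vectors, and $\oplus$ denotes addition modulo two. Then
$$\nu(X)=\Phi(y\oplus X)-\Phi(y).\tag{2}$$
Given the frame, $\Phi$ is a nonnegative integer vector with a fixed coordinate sum of at most $NM$. Hence
$$|\operatorname{Im}\Phi|\le\binom{NM+n}{n}\le\big(e(1+dM)\big)^n.\tag{3}$$

Second, regard the subbids as edges of an undirected multigraph on the bidders. Let $\operatorname{rk}X$ be the size of a spanning forest of $X$. For a forest $T$, let $\operatorname{cl}T$ be the set of subbids whose two parties are connected in $T$. There are at most $(ed)^n$ sets of at most $n$ subbids, and hence at most that many forests.

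Suppose that a sum $\sum_{s\in X}\pm P_s(\chi_{i_s(0)}-\chi_{i_s(1)})$ with given signs must equal a given vector. The vectors of a forest are linearly independent, so the prices on a spanning forest of $X$ are determined by the other prices. If the prices are independent and take no value with probability above $C/M$, then
$$\Pr[\text{the signed sum equals the given vector}]\le(C/M)^{\operatorname{rk}X}.\tag{4}$$

### 5.1 The Threshold

**Theorem 2.** *In a simple random market:*

*(a) a nonempty cashless allocation exists with probability at most $110\,d^2\,2^d/M$;*

*(b) no nonempty cashless allocation exists with probability at most $\big(e(1+dM)/2^d\big)^n$.*

*Consequently, as $M\to\infty$ and uniformly in $m$, the probability that one exists tends to zero for $d\le\log M-3\log\log M$, and to one for $d\ge\log M+2\log\log M$.*

*Proof.* (a) Each connected component of a cashless allocation is cashless. A component on $q\ge2$ bidders has at least $q$ subbids, because each of these bidders buys something. A subbid lies within $q$ given bidders with probability $p_q=q(q-1)/(mn)\le(q/m)^2$. By (4), the expected number of connected cashless allocations on $q$ bidders is at most
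$$\binom mq\sum_{j\ge q}\binom Njp_q^{\,j}M^{1-q}\le\binom mq\binom Nqp_q^{\,q}(1+p_q)^NM^{1-q}\le(e^2d)^q(1+p_q)^NM^{1-q}.\tag{5}$$

Put $\phi=(q-1)/n$. Since $q/m\le(1+\phi)/2$, we have $p_q\le\phi(1+\phi)/2$. The function $2^\phi-1-\phi(1+\phi)/2$ is concave on $[0,1]$, because $2\ln^22<1$, and it vanishes at both ends. Thus $1+p_q\le2^\phi$, and $(1+p_q)^N\le2^{d(q-1)}$.

Let $x=e^2d\,2^d/M$. If $x\le1/2$, the sum of (5) over $q\ge2$ is at most $2e^2dx\le110\,d^22^d/M$. If $x>1/2$, the claimed bound exceeds one.

(b) Fix the frame. By (2), only the empty allocation is cashless exactly when no other vector has the same image under $\Phi$ as $y$. At most $|\operatorname{Im}\Phi|$ of the $2^{dn}$ vectors have this property, and (3) applies. □

### 5.2 The Limiting Total Utility

The first lemma shows that a set of subbids cannot be much larger than its rank suggests.

**Lemma 2.** *Let $\xi_s\in[0,B]$ be independent and identically distributed with mean $\mu$, and independent of the pairs of bidders. Write $\xi(X)=\sum_{s\in X}\xi_s$ and*
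$$\Delta=\max_{T\text{ forest}}\big(\xi(\operatorname{cl}T)-\mu d\,|T|\big)\ge0 .$$
*If $B$ is fixed and $d\to\infty$, then $\mathbb E\Delta=o(N)$, uniformly in $m$.*

*Proof.* Fix a set $T$ of $t\le n$ subbids, and condition on pairs that make it a forest. Every other subbid lies in $\operatorname{cl}T$ independently, with probability at most $t(t+1)/(mn)\le t/n$. Hoeffding's inequality gives
$$\Pr\big[\xi(\operatorname{cl}T)>\mu dt+Bn+\varepsilon N\big]\le\exp(-2\varepsilon^2N/B^2).$$
Take a union bound over the $(ed)^n=2^{o(N)}$ choices of $T$. The claim follows from $n=o(N)$ and $\Delta\le BN$. □

Entropy $H$ and mutual information $I$ are measured in bits.

**Lemma 3.** *Let $x$ be uniform on $\{0,1\}^{N'}$, where $N'\le N$. Let $Q$ be a random variable with finitely many values, and let $\tilde x$ be uniform and independent of $Q$. If flipping one bit of $x$ always changes $f(Q,x)$ by at most one, then*
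$$|\mathbb Ef(Q,x)-\mathbb Ef(Q,\tilde x)|\le\sqrt{N\,I(x;Q)} .$$

*Proof.* For each value $q$ and each real $t$, the bounded differences inequality gives
$$\mathbb E\exp\big(t[f(q,\tilde x)-\mathbb Ef(q,\tilde x)]\big)\le\exp(t^2N/8).$$
The variational formula for relative entropy then gives
$$t\,[\mathbb Ef(Q,x)-\mathbb Ef(Q,\tilde x)]\le I(x;Q)\ln2+t^2N/8 .$$
Optimizing over $t$ proves the claim. □

**Theorem 3.** *Consider simple random markets with $M\to\infty$ and $(\log M)/d\to\theta\in(0,1)$, where $m\ge2$ varies arbitrarily. Let $\mathrm{OPT}$ be the maximum utility of a cashless allocation, and let $\psi(\lambda)=\mathbb E\log(1+2^{\lambda U})$. Then, in probability,*
$$\frac{\mathrm{OPT}}N\longrightarrow w(\theta)=\inf_{\lambda>0}\frac{\psi(\lambda)-\theta}{\lambda}.$$

*Proof.* Rounding utilities up into $\{1/K,2/K,\dots,1\}$ changes both $\mathrm{OPT}/N$ and $w(\theta)$ by at most $1/K$. It may therefore be assumed that $U$ takes finitely many positive values, each with probability at least $1/C$ for a constant $C$. Given the utilities, the prices are independent and take no value with probability above $C/M$, so (4) applies. Note that $(edC)^n=2^{o(N)}$ and $n\log M=\theta N+o(N)$.

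Let $h_2$ be the binary entropy function, and put $\delta_\lambda(U)=1/(1+2^{\lambda U})$. Direct calculation gives
$$\psi'(\lambda)=\mathbb E[U(1-\delta_\lambda(U))],\qquad h(\lambda):=\mathbb E\,h_2(\delta_\lambda(U))=\psi(\lambda)-\lambda\psi'(\lambda).$$
The function $h$ decreases continuously and strictly from $1$ to $0$. The derivative of $(\psi(\lambda)-\theta)/\lambda$ is $(\theta-h(\lambda))/\lambda^2$. Thus $w(\theta)=\psi'(\lambda^*)$, where $h(\lambda^*)=\theta$.

**Upper bound.** Let $Z=\sum_{X\text{ cashless}}2^{\lambda^*U(X)}$. Average over the prices, keeping everything else fixed, and group the sets $X$ by a spanning forest. Apply (4), and Lemma 2 with $\xi_s=\log(1+2^{\lambda^*U_s})$:
$$\mathbb E_PZ\le\sum_T(C/M)^{|T|}\,2^{\xi(\operatorname{cl}T)}\le2^{\Delta+o(N)}\max_{0\le t\le n}2^{t(d\psi(\lambda^*)-\log M)} .$$
Since $\psi(\lambda^*)\ge1>\theta$, the maximum is eventually attained at $t=n$. As $2^{\lambda^*\mathrm{OPT}}\le Z$, Markov's inequality for $Z$ and for $\Delta$ gives
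$$\Pr[\mathrm{OPT}/N>w(\theta)+\varepsilon]\to0\quad\text{for every }\varepsilon>0.\tag{6}$$

**Lower bound.** By (2), a vector close to the complement of $y$ must be found that has the same holdings as $y$. Step 1 shows that typical holdings can be realized close to an *independent* target. The complement of $y$ is not independent of its holdings, and Step 2 uses a small reserve of subbids to remove most of this dependence.

Fix $0<\lambda<\lambda^*$ and $\eta>0$ with $(1-\eta)h(\lambda)>\theta$. Let the reserve $S_2$ consist of the last $N_2=\lceil\eta N\rceil$ subbids, and let $S_1$ consist of the other $N_1$. Each part is a simple random market, with $d_j=N_j/n$. Split accordingly
$$\omega=(\omega^1,\omega^2),\qquad y=(y^1,y^2),\qquad\Phi(y)=\Phi^1(y^1)+\Phi^2(y^2),$$
and put $c=\Phi^1(y^1)$. By (3),
$$H(c\mid\omega^1)\le\theta N+o(N),\qquad H(\Phi(y)\mid\omega)\le\theta N+o(N).\tag{7}$$

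*Step 1: the holdings reveal almost nothing about a noisy copy of $y^1$.* Given $\omega$ and $y$, form $A\subseteq S_1$ by including each $s$ independently with probability $\delta_\lambda(U_s)$. Denote this product law by $\pi=\prod_s\pi_s$, and put $z=y^1\oplus A$. Then $z$ is uniform and independent of $(\omega,A)$, so
$$H(c\mid z,\omega^1)=-\mathbb E\log\pi\{A':\Phi^1(z\oplus A')=\Phi^1(z\oplus A)\}.$$
Apply Jensen's inequality to the prices alone. By (4),
$$H(c\mid z,\omega^1)\ge-\mathbb E\log\sum_{A'}\pi(A')\,(C/M)^{\operatorname{rk}(A\oplus A')}.$$

Let $\xi_s=-\log\pi_s(A_s)$. These variables are independent and identically distributed in $[0,\lambda+1]$, have mean $h(\lambda)$, and are independent of the pairs. If $T$ is a spanning forest of $A\oplus A'$, then $A'$ agrees with $A$ outside $\operatorname{cl}T$, with the closure taken in $S_1$. By Lemma 2, the sum over $A'$ is at most
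$$\sum_T(C/M)^{|T|}\,2^{\xi(\operatorname{cl}T)-\xi(S_1)}\le2^{\Delta+o(N)-\xi(S_1)}\max_{0\le t\le n}2^{t(h(\lambda)d_1-\log M)} .$$
By the choice of $\eta$, the maximum is eventually attained at $t=n$. Since $\mathbb E\,\xi(S_1)=h(\lambda)d_1n$, it follows that
$$H(c\mid z,\omega^1)\ge\theta N-o(N).$$
Together with (7), this gives
$$I(z;\,c,\omega^1)=o(N),\tag{8}$$
$$I(y^2;\Phi(y)\mid\omega)=H(\Phi(y)\mid\omega)-H(c\mid\omega^1)=o(N).\tag{9}$$

*Step 2: trading the reserve refreshes the holdings.* Given $\omega$ and $y$, draw $\hat y$ uniformly among the vectors with $\Phi(\hat y)=\Phi(y)$. Then $(\omega,\hat y)$ has the same law as $(\omega,y)$. Put
$$\hat c=\Phi^1(\hat y^1),\qquad Y=y^2\oplus\hat y^2\subseteq S_2 .$$
By (9),
$$H(Y\mid\omega,y)=H(y^2\mid\omega,\Phi(y))=N_2-o(N).$$
On the other hand, $Y$ is specified by a spanning forest $T$, which takes $o(N)$ bits, and by a subset of the closure of $T$ in $S_2$. Lemma 2 with $\xi_s=1$ gives
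$$H(Y\mid\omega,y)\le d_2\,\mathbb E\operatorname{rk}Y+o(N).$$
Hence $\mathbb E\operatorname{rk}Y=n-o(n)$.

Let $\mathbf P$ be the vector of prices in $S_2$. Let $\mathcal G$ consist of $\omega^1$, $y$, and the pairs and utilities in $S_2$. Then $H(\mathbf P\mid\mathcal G)\ge N_2\log(M/C)$. Moreover, $\nu(Y)=c-\hat c$. Once $\mathcal G$, $Y$ and $\hat c$ are known, the prices on a spanning forest of $Y$ are therefore determined by the other prices. This leaves at most $M^{N_2-\operatorname{rk}Y}$ values for $\mathbf P$, so
$$H(Y,\hat c\mid\mathcal G)\ge I(\mathbf P;\,Y,\hat c\mid\mathcal G)\ge\mathbb E\operatorname{rk}Y\cdot\log M-N_2\log C .$$
Since $H(Y)\le N_2$,
$$H(\hat c\mid\omega^1,y^1)\ge H(\hat c\mid\mathcal G)\ge\theta N-\eta N\log(2C)-o(N).$$
The first bound in (7) also holds for $\hat c$. Thus
$$I(y^1;\,\hat c,\omega^1)\le\eta N\log(2C)+o(N).\tag{10}$$

*Step 3: constructing the allocation.* For $a$ in the image of $\Phi^1$ and $x\in\{0,1\}^{S_1}$, define
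$$f(\omega^1,a,x)=\min\{U(v\oplus x):\Phi^1(v)=a\}.$$
Flipping one bit of $x$ changes $f$ by at most one. Choosing $v=y^1$ shows that $f(\omega^1,c,z)\le U(A)$. By (8) and Lemma 3, an independent uniform $\tilde x$ satisfies
$$\mathbb Ef(\omega^1,c,\tilde x)\le N_1\,\mathbb E[U\delta_\lambda(U)]+o(N).$$
The left side is unchanged when $c$ is replaced by $\hat c$. Let $\bar y^1$ be the complement of $y^1$. By (10) and a second use of Lemma 3,
$$\mathbb Ef(\omega^1,\hat c,\bar y^1)\le N_1\,\mathbb E[U\delta_\lambda(U)]+N\sqrt{\eta\log(2C)}+o(N).$$

Let $v$ attain the minimum in $f(\omega^1,\hat c,\bar y^1)$. Then $\Phi(v,\hat y^2)=\Phi(\hat y)=\Phi(y)$, so $X=(v,\hat y^2)\oplus y$ is cashless by (2). It contains every subbid of $S_1$ on which $v$ agrees with $\bar y^1$. Hence $U(X)\ge U(S_1)-f(\omega^1,\hat c,\bar y^1)$, and
$$\liminf\frac{\mathbb E\,\mathrm{OPT}}N\ge(1-\eta)\psi'(\lambda)-\sqrt{\eta\log(2C)} .$$
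Letting $\eta\downarrow0$ and then $\lambda\uparrow\lambda^*$ gives the lower limit $w(\theta)$. Since $0\le\mathrm{OPT}/N\le1$, this and (6) imply convergence in probability. □

With unlimited cash, the utility per subbid converges to $\mathbb EU$. Since $\psi$ is convex with $\psi(0)=1$ and $\psi'(0)=\mathbb EU/2$, the value $w(\theta)$ decreases to $\mathbb EU/2$ as $\theta\uparrow1$. Together with Theorem 2(a), this shows that the limit jumps from zero to half of the unconstrained optimum.

For $U\equiv1$, the limit is $1-\delta$, where $\delta<1/2$ solves $h_2(\delta)=\theta$. Some values are listed in Table 1.

*Table 1: Limiting share of subbids in the largest cashless allocation.*

| $d/\log M$ | below 1 | just above 1 | 1.25 | 1.5 | 2 | 4 |
|---|---|---|---|---|---|---|
| Share | 0% | 50% | 75.7% | 82.6% | 89.0% | 95.8% |

## 6 Consequences for Solution Methods

The allocations of Theorem 3 cannot be assembled by small feasible steps.

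**Proposition 2.** *In a simple random market, with probability at least $1-440\,d^2/\sqrt M$, any two distinct cashless allocations differ in the transactions of more than $m\ln M/(4d)$ bidders.*

*Proof.* Take a component of their symmetric difference, on $q\ge2$ bidders. Its subbids can be signed so that their expense vectors sum to zero. Each of its bidders is a party to at least two of them, so it has at least $q$ subbids.

Repeat (5) with two choices of sign per subbid. The expected number of such signed sets is at most $(2e^2d)^q\exp(2Np_q)M^{1-q}$. For $q\le m\ln M/(4d)$,
$$2Np_q=2d(q-1)q/m\le\tfrac12(q-1)\ln M .$$
The expected number is then at most $2e^2d\,x^{q-1}$, where $x=2e^2d/\sqrt M$. If $x\le1/2$, the sum over $q\ge2$ is at most $8e^4d^2/\sqrt M\le440\,d^2/\sqrt M$. Otherwise the statement is vacuous. □

In the regime of Theorem 3, every nonempty cashless allocation thus involves more than $\theta m/6$ bidders, with probability tending to one.

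This applies to the SS, SSIB and SSIMP heuristics of Özer (2019). Under zero limits, SS cannot commit any subbid. In the other two methods, a first successful step can involve only two bidders, because only the seller in the first committed subbid has money with which to close the buyer's deficit. For $m\ge12/\theta$, all three therefore return the empty allocation with probability tending to one. The optimum is asymptotically at least half of the unconstrained utility.

## 7 Discussion and Conclusion

This study shows that thickness can replace cash in the DABC model. In a simple random market, cashless trade begins when there is about one offer per bidder for each binary digit of the prices. The welfare above that point has an explicit limit. For general order books, random ownership alone gives a loss bound that depends only logarithmically on the price scale.

The results have three limitations. First, the general bound assumes that goods and bids have the same distribution of owners. Some such assumption is necessary, since a bidder who only buys cannot pay without cash. Second, the exact threshold and the formula for $w(\theta)$ are proved only for non-conflicting subbids. Their counterparts for overlapping request sets remain open. Third, no efficient algorithm is given. Whether a nonempty cashless allocation can be found in polynomial time for large $m$ and $d=O(\log M)$ is left as future work.

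## References

Altschuler, D. J., Ascoli, R., and Perkins, W. (2026). Satisfiability and freezing in random integer programs. arXiv:2610.14085.

Borgs, C., Chayes, J. T., Mertens, S., and Pittel, B. (2004). Phase diagram for the constrained integer partitioning problem. *Random Structures & Algorithms*, 24:315–380.

Borgs, C., Chayes, J. T., and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms*, 19:247–288.

Borst, S., Dadush, D., and Mikulincer, D. (2023). Integrality gaps for random integer programs via discrepancy. In *Proceedings of SODA 2023*. arXiv:2203.11863.

Colabrese, S., De Martino, D., Leuzzi, L., and Marinari, E. (2017). Phase transitions in integer linear problems. arXiv:1705.06303.

Croot, E., Lev, V. F., and Pach, P. P. (2017). Progression-free sets in $\mathbb Z_4^n$ are exponentially small. *Annals of Mathematics*, 185:331–337.

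Huang, H., Klurman, O., and Pohoata, C. (2020). On subsets of the hypercube with prescribed Hamming distances. *Journal of Combinatorial Theory, Series A*, 171. arXiv:1812.05989.

Impagliazzo, R. and Naor, M. (1996). Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology*, 9:199–216.

Kleitman, D. J. (1966). On a combinatorial conjecture of Erdős. *Journal of Combinatorial Theory*, 1:209–214.

Luque, J., Duppala, S., Dickerson, J., and Srinivasan, A. (2024). Barter exchange with shared item valuations. In *Proceedings of the ACM Web Conference 2024*.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32:445–446.

Özer, A. H. (2019). A double auction based mathematical market model and heuristics for internet-based secondhand durable good markets. *Computers & Operations Research*, 111:116–129.

Petrov, F. (2016). Combinatorial results implied by many zero divisors in a group ring. arXiv:1606.03256.

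Pittel, B. (2022). Perfect partitions of a random set of integers. arXiv:2210.00656.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. In *Advances in Neural Information Processing Systems 30*.
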